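# A Short Proof of the Katsuura–Sprecher Superposition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Katsuura and Sprecher represent every continuous function on the unit cube of dimension $n\ge2$ as $\sum_{q=0}^{2n}\Phi_q[\sum_{p=1}^n\lambda_p\psi(x_p+qe_n)]$, where $\psi$ is independent of $n$, and $\psi$ and $\Phi_q$ are uniform limits of sums built from a fixed continuous ramp $\sigma$. We give a short, self-contained proof for every sequence of positive, integrally independent numbers $\lambda_p$. The increments of $\psi$ are split evenly and unevenly in alternation. The even steps give continuity, and each uneven step gives the required separation by itself. Neither contraction mappings nor Baire category are used.*

**Keywords**—Kolmogorov superpositions, Universal inner function, Factorial grids, Sigmoidal expansions.

## 1. INTRODUCTION

Write $\mathcal R$ for the real numbers, $\mathcal E=[0,1]$, $\mathcal D=[0,1+1/5!]$, and $\|\cdot\|$ for the supremum norm. For $k\ge5$ put $m_k=(1+1/5!)k!$ and $I_k=\{0,1,\dots,m_k\}$. Numbers are *integrally independent* if no nontrivial finite combination of them with integer (equivalently, rational) coefficients vanishes.

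Sprecher (1993) gave the theorem of Kolmogorov (1957) the form

$$
f(x)=\sum_{q=0}^{2n}\Phi_q(\xi_q(x)),\qquad
\xi_q(x)=\sum_{p=1}^n\lambda_p\psi(x_p+qe_n),\qquad
e_n=\sum_{r=2n+2}^\infty\frac1{r!},
\tag{1}
$$

with one function $\psi$ serving all dimensions. Katsuura and Sprecher (1994, Theorem 1) added expansions of $\psi$ and $\Phi_q$ in terms of a single function $\sigma$. We prove their theorem in the following, slightly more precise, form.

**THEOREM 1.** *Let $\sigma:\mathcal R\to\mathcal E$ be continuous, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\lambda_1,\lambda_2,\dots$ be positive and integrally independent. There are rational numbers $a_{ki}$, depending only on $\{\lambda_p\}$, such that*

$$
\psi_k(x)=\sum_{i=0}^{m_k}a_{ki}\,\sigma(k!x-i),\qquad k\ge5,
\tag{2}
$$

*converges uniformly on $\mathcal D$ to a continuous, strictly increasing function $\psi:\mathcal D\to\mathcal D$ with the following property.*

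*Let $n\ge2$ and $k_s=2n+2s-1$. There are constants $c^s$ and $\xi^s_{\mathbf i}$, for $s\ge1$ and $\mathbf i=(i_1,\dots,i_n)\in I_{k_s}^n$, determined by $\lambda_1,\dots,\lambda_n$ and $\psi$, such that for every continuous $f:\mathcal E^n\to\mathcal R$ there are constants $b^s_{q\mathbf i}$ for which*

$$
\Phi_q^r(u)=\sum_{s=1}^r\ \sum_{\mathbf i\in I_{k_s}^n}b^s_{q\mathbf i}\,\sigma[c^s(u-\xi^s_{\mathbf i})+1],\qquad q=0,\dots,2n,
\tag{3}
$$

*converge uniformly on $\mathcal R$, as $r\to\infty$, to continuous functions $\Phi_q$ satisfying eqn (1) on $\mathcal E^n$. Moreover, $\|\Phi_q\|\le2\|f\|$.*

Several ingredients of the proof are inherited. Approximating with $n+1$ of the $2n+1$ terms and iterating on the remainder is Kolmogorov's method. Independent multipliers and translates of one function go back to Lorentz (1962) and Sprecher (1965). The factorial grids and the telescoping $\sigma$-sums are those of Sprecher (1993) and Katsuura and Sprecher (1994).

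The simplification lies in $\psi$. Katsuura and Sprecher divide each increment so that the last *two* subintervals share almost all of it. So does the related function of Köppen (2002), analyzed by Braun and Griebel (2009). One rule then provides both continuity and separation, but the intervals on which $\psi$ is nearly constant must be tracked through all later steps. We assign the two tasks to alternate steps. Only *one* subinterval is then exceptional, and the estimate is read off from a single step. The argument also applies directly to any given sequence $\{\lambda_p\}$, and its grids do not depend on $f$. The 1994 proof selects a special sequence and chooses its grids according to $f$.

The shortest proofs of Kolmogorov's theorem known to us are the category proofs of Hedberg (1971) and Kahane (1975); see also Dzhenzher and Skopenkov (2021). In their standard form they fix $n$, use a different inner function for each $q$, and do not give eqns (2) and (3). We share with them a one-step estimate and a geometric series. Their density lemma, openness lemma, countable family of test functions and appeal to Baire's theorem are replaced by rule (4) below and one Cauchy estimate, which also yields eqn (2). None of the cited results is used in the proof.

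## 2. THE SPLITTING RULE

The *cells of rank $k\ge5$* are the intervals $[i/k!,(i+1)/k!]$, $0\le i<m_k$. Each consists of $k+1$ cells of rank $k+1$, its *subcells*. We give the $i$th cell a positive rational *weight* $a_{ki}$, and set $a_{k,m_k}=0$.

Every cell of rank $5$ has weight $1/5!$. A cell of rank $k$ and weight $a$ distributes that weight among its subcells, from left to right, as follows:

$$
\begin{cases}
\dfrac a{k+1},\ \dots,\ \dfrac a{k+1},\ \dfrac a{k+1}&\text{if $k$ is even},\\[3mm]
\dfrac{\varepsilon_ka}k,\ \dots,\ \dfrac{\varepsilon_ka}k,\ (1-\varepsilon_k)a&\text{if $k$ is odd}.
\end{cases}
\tag{4}
$$

The number $\varepsilon_k$ is chosen from the weights of rank $k$. Put

$$
y_{ki}=\sum_{j<i}a_{kj}\quad(i\in I_k),\qquad
t_k(\mathbf i)=\sum_{p=1}^n\lambda_p\,y_{ki_p}\quad(\mathbf i\in I_k^n).
$$

The $y_{ki}$ are distinct rationals. By independence, for each $n$ the *nodes* $t_k(\mathbf i)$, $\mathbf i\in I_k^n$, are therefore distinct. Let $\gamma_{kn}>0$ be the least distance between two of them, and let $\varepsilon_k$ be the largest of $\frac12,\frac13,\frac14,\dots$ satisfying

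$$
(\lambda_1+\dots+\lambda_n)\,\varepsilon_k\le\tfrac12\gamma_{kn}\qquad\text{for }2\le n\le k.
\tag{5}
$$

This defines all the coefficients in eqn (2).

## 3. THE FUNCTIONS $\psi_k$ AND $\psi$

On the $i$th cell of rank $k$, eqn (2) reads

$$
\psi_k(x)=y_{ki}+a_{ki}\,\sigma(k!x-i).
$$

Thus $\psi_k$ takes the values $y_{ki}$ and $y_{k,i+1}$ at the ends of the cell, and stays between these values on the cell. Since splitting conserves weight, the same is true of every $\psi_l$ with $l\ge k$. Hence $\|\psi_l-\psi_k\|\le\max_ia_{ki}$. This maximum never increases and is divided by $k+1$ at each even step, so it tends to $0$.

Consequently $\psi_k$ converges uniformly to a continuous function $\psi:\mathcal D\to\mathcal D$ with $\psi(i/k!)=y_{ki}$. The limit is strictly increasing on the dense set of grid points, and therefore on $\mathcal D$.

Call a real number $u$ *exceptional at rank $k$* if the fractional part of $k!u$ is at least $k/(k+1)$. Suppose that $k$ is odd, that $0\le u<1+1/5!$ is not exceptional, and that $i=\lfloor k!u\rfloor$. Then $u$ lies in one of the first $k$ subcells of the $i$th cell. Their total weight is $\varepsilon_ka_{ki}\le\varepsilon_k$, so

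$$
0\le\psi(u)-y_{ki}\le\varepsilon_k.
\tag{6}
$$

## 4. CONSTRUCTION OF THE OUTER FUNCTIONS $\Phi_q$

Fix $n\ge2$. We use two elementary lemmas, proved in Section 5.

**LEMMA 1.** *We have $2ne_n<1/5!$. If $k\ge2n+1$ and $u\in\mathcal R$, then at most one of the numbers $u+qe_n$, $q=0,\dots,2n$, is exceptional at rank $k$.*

**LEMMA 2.** *Let $t_1<\dots<t_M$ be at mutual distances at least $\gamma>0$, let $v_1,\dots,v_M$ be real, and put $v_0=0$. The function*

$$
S(u)=\sum_{j=1}^M(v_j-v_{j-1})\,\sigma\Big[\frac2\gamma(u-t_j)+1\Big]
$$

*equals $v_j$ on $[t_j,t_j+\gamma/2]$ for $j=1,\dots,M$, and $\|S\|\le\max_j|v_j|$.*

We first carry out one approximation. Let $k\ge2n+1$ be odd and let $g:\mathcal E^n\to\mathcal R$ be continuous. Put

$$
\omega_k(g)=\max\{|g(x)-g(z)|:\ x,z\in\mathcal E^n,\ |x_p-z_p|\le1/k!\text{ for all }p\}.
$$

The *$q$-address* of $x\in\mathcal E^n$ is the tuple $\mathbf i\in I_k^n$ with $i_p=\lfloor k!(x_p+qe_n)\rfloor$. For each $q$ and $\mathbf i$, choose a point $z\in\mathcal E^n$ with $q$-address $\mathbf i$ and assign the value $g(z)/(n+1)$ to the node $t_k(\mathbf i)$. If there is no such point, assign $0$. Let $\varphi_q$ be the function of Lemma 2 for these nodes and values, with $\gamma=\gamma_{kn}$. We claim that

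$$
\|\varphi_q\|\le\frac{\|g\|}{n+1},\qquad
\Big\|g-\sum_{q=0}^{2n}\varphi_q\circ\xi_q\Big\|\le\omega_k(g)+\frac n{n+1}\|g\|.
\tag{7}
$$

The first bound is part of Lemma 2. For the second, fix $x\in\mathcal E^n$. By Lemma 1, each coordinate $x_p$ makes $x_p+qe_n$ exceptional for at most one $q$. We can therefore select $n+1$ values of $q$ for which none of these $n$ numbers is exceptional. If $\mathbf i$ is the $q$-address of $x$ for such a $q$, then eqns (5) and (6) give

$$
0\le\xi_q(x)-t_k(\mathbf i)\le\tfrac12\gamma_{kn}.
$$

Thus $\varphi_q(\xi_q(x))=g(z)/(n+1)$, where $z$ has the same $q$-address as $x$, and so $|g(z)-g(x)|\le\omega_k(g)$. The $n+1$ selected terms add up to within $\omega_k(g)$ of $g(x)$. Each of the other $n$ terms has absolute value at most $\|g\|/(n+1)$. This proves eqn (7).

We now iterate along the odd ranks $k_s=2n+2s-1$. Set

$$
\xi^s_{\mathbf i}=t_{k_s}(\mathbf i)=\sum_{p=1}^n\lambda_p\psi\Big(\frac{i_p}{k_s!}\Big),\qquad
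c^s=\frac2{\gamma_{k_sn}}.
$$

These constants are determined by $\lambda_1,\dots,\lambda_n$ and $\psi$. Starting with $f_0=f$, call stage $s$ *active* if

$$
\omega_{k_s}(f_{s-1})\le\frac{\|f_{s-1}\|}{2n+2}.
\tag{8}
$$

At an active stage, let $\varphi_q^s$ be the functions just constructed for $g=f_{s-1}$ and $k=k_s$. At any other stage, let $\varphi_q^s=0$. In both cases $\varphi_q^s$ has the form of the inner sum in eqn (3), which defines the $b^s_{q\mathbf i}$. Put

$$
f_s=f_{s-1}-\sum_{q=0}^{2n}\varphi_q^s\circ\xi_q=f-\sum_{q=0}^{2n}\Phi_q^s\circ\xi_q.
\tag{9}
$$

Infinitely many stages are active. Otherwise $f_s$ would eventually be a fixed continuous function, and such a function satisfies eqn (8) for all large $s$, by uniform continuity or because it is zero.

By eqns (7) and (8), an active stage gives $\|f_s\|\le\rho\|f_{s-1}\|$, where $\rho=(2n+1)/(2n+2)$. The other stages change nothing. Hence $\|f_s\|\to0$, and

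$$
\sum_{s=1}^\infty\|\varphi_q^s\|\le\frac{\|f\|}{n+1}\sum_{j=0}^\infty\rho^j=2\|f\|.
$$

So $\Phi_q^r$ converges uniformly on $\mathcal R$ to a continuous function $\Phi_q$ with $\|\Phi_q\|\le2\|f\|$. Letting $s\to\infty$ in eqn (9) gives eqn (1), and Theorem 1 is proved. ∎

## 5. PROOFS OF THE SUPPORTING LEMMAS

*Proof of Lemma 1.* Let $\theta_k=k!\sum_{r>k}1/r!$. Its first term and comparison with a geometric series give

$$
\frac1{k+1}<\theta_k<\frac1k.
$$

In particular, $2ne_n=2n\,\theta_{2n+1}/(2n+1)!<1/5!$.

For $k\ge2n+1$ the difference $k!e_n-\theta_k$ is an integer, and for $1\le j\le2n$ we have

$$
\frac1{k+1}<j\theta_k<\frac{k-1}k<\frac k{k+1}.
$$

Thus $k!\,je_n$ is farther than $1/(k+1)$ from every integer. But if $u$ and $u'$ are both exceptional, then $k!(u-u')$ is within $1/(k+1)$ of an integer. Two exceptional numbers therefore cannot differ by $je_n$. ∎

*Proof of Lemma 2.* The $j$th factor $\sigma_j(u)=\sigma[2(u-t_j)/\gamma+1]$ is $0$ for $u\le t_j-\gamma/2$ and $1$ for $u\ge t_j$. Given $u$, let $j$ be the number of points $t_l\le u$. If $j=M$, the sum telescopes to $v_M$. If $j<M$, the first $j$ factors equal $1$ and those after the $(j+1)$st vanish, so

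$$
S(u)=v_j+\sigma_{j+1}(u)\,(v_{j+1}-v_j).
$$

This lies between $v_j$ and $v_{j+1}$. If $j\ge1$ and $u\le t_j+\gamma/2$, then $u\le t_{j+1}-\gamma/2$, and hence $S(u)=v_j$. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal R,\ \mathcal E,\ \mathcal D$ | the real numbers, $[0,1]$, $[0,1+1/5!]$ |
| $m_k,\ I_k$ | number of cells of rank $k$; the set $\{0,\dots,m_k\}$ |
| $a_{ki},\ y_{ki}$ | weights of rank $k$ and their partial sums |
| $t_k(\mathbf i),\ \gamma_{kn}$ | nodes of rank $k$ in dimension $n$ and their least distance |
| $\varepsilon_k$ | share of the first $k$ subcells at an odd rank $k$ |
| $\omega_k(g)$ | modulus of continuity of $g$ at scale $1/k!$ |
| $\lVert\cdot\rVert$ | supremum norm |
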